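# Minimax rates of propensity weighting for survey nonresponse when the estimated propensities cannot exceed one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimated response propensities are usually required to lie in (0,1]. We determine the cost of this requirement for weights that do not use the study variable. The study variable is bounded and otherwise arbitrary. The $d$ covariates have a density bounded above and below on a cube, and the design is regular, does not depend on them and has a nonvanishing sampling fraction. The propensity is $\alpha$-Hölder, bounded away from zero and allowed to reach one. The minimax root mean square error is then

$$n^{-\min\left\{\frac12,\ \frac{\alpha}{d},\ \frac{\alpha(d+2)}{d(\alpha+d)}\right\}+o(1)}.$$

The third term disappears if the estimates may exceed one by a vanishing amount. For $d\ge5$, the requirement therefore raises the smoothness threshold for root-$n$ estimation from $d/2$ to $d^2/(d+4)$. For $d=1$ and $\alpha\ge2$, the smallest worst-case bias is $n^{-2+o(1)}$. A further lower bound shows that, for $d>8$, a loss can persist under a superpopulation model with a Hölder regression function.

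**Key Words:** lower bounds, matching, nonnegative weights, semialgebraic sets, unit nonresponse.

## 1 INTRODUCTION

A propensity weighting adjustment divides the sampling weight of each respondent by an estimated response probability. The same adjusted weights serve all the variables in a survey, so they are normally computed without those variables. They are also expected to be no smaller than the sampling weights, since a respondent should represent at least itself.

Da Silva and Opsomer (2006, 2008, 2009) studied adjustments based on kernel and local polynomial regression with one covariate. In their framework the study variable follows no model, the propensity $\phi$ is smooth and may equal one, and its estimates are required to satisfy $0<\widehat\phi_i\le1$. With bandwidth $h$, their bias bound contains a term of order $(nh)^{-1}$ and their error bound has order $(nh)^{-1/2}$. We ask how far any adjustment satisfying the same requirement can improve on these bounds, with any number $d$ of covariates.

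Much is known for independent observations when no such requirement is imposed. Hirano et al. (2003) obtained efficient weighting estimators under strong smoothness conditions. Robins et al. (2009, 2017) showed that, with a sufficiently regular covariate density, the root-$n$ threshold is $\alpha+\beta=d/2$, where $\alpha$ and $\beta$ measure the smoothness of the propensity and of the outcome regression. Holzmann and Meister (2024) reached the root-$n$ rate for $\beta\ge d/2$ with signed matching weights. For finite populations with bounded outcomes, Aronow and Lopatto (2026) gave a minimax theory with known inclusion probabilities.

The negative results that we know under the requirement concern particular procedures. Abadie and Imbens (2006) found a bias of order $n^{-2/d}$ for nearest neighbor matching, and Jin (2026) found the same order for optimal pair matching. These results leave open whether other weights can remove the bias while remaining nonnegative, a property whose practical importance is discussed by Chattopadhyay and Zubizarreta (2023).

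In this report, we prove a lower bound for all such weights and construct weights with the same exponent. The exponent lies strictly between the matching exponent $2/d$ and the unconstrained exponent $\alpha/d$ when $\alpha>2$. Section 2 defines the weighting rules and Section 3 states the results. The Appendix contains the assumptions, the proofs and the lemmas.

## 2 WEIGHTING BY PROPER PROPENSITY ESTIMATES

A sample $s$ of size $n$ is drawn from $U=\{1,\dots,N\}$, with inclusion indicators $I_i$ and inclusion probabilities $\pi_i$. Unit $i$ has covariates $x_i\in[0,1]^d$, a study value $y_i\in[-1,1]$ and a response indicator $R_i$ with mean $\phi_i=\phi(x_i)$. We write $q=1-\phi$, $Z_i=1-R_i$ and $\mathbf x=(x_1,\dots,x_N)$. The target is $\bar y=N^{-1}\sum_{i\in U}y_i$.

Fix $\alpha>0$ and let $k=\lceil\alpha\rceil-1$. The norm $\|g\|_\alpha$ is the maximum of the supremum norms of the derivatives of $g$ of orders $0,\dots,k$ and the $(\alpha-k)$-Hölder seminorms of those of order $k$. For fixed $0<\lambda<1$ and $L>0$, let

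$$\Phi=\{\phi:\ \lambda\le\phi\le1,\ \|1-\phi\|_\alpha\le L\}.$$

A *rule* computes real factors $w_i$ from $s$, $\mathbf x$ and $(R_j)_{j\in s}$. Its estimator is

$$\bar y_w=\frac1N\sum_{i\in s}\pi_i^{-1}w_iR_iy_i=\bar y+\frac1N\sum_{i\in U}V_iy_i,\qquad V_i=\pi_i^{-1}I_iw_iR_i-1. \tag{1}$$

We call the rule *proper* if $w_i\ge1$ for every respondent, that is, if $w_i=1/\widehat\phi_i$ with $0<\widehat\phi_i\le1$. Examples are logistic fits, weighting classes, smoothing with a positive kernel, and local polynomial fits truncated to a subinterval of (0,1]. Imputation from donors chosen without using $y$ is also proper. Randomized rules need no separate treatment, because averaging over the randomization preserves the bias and cannot increase the mean square error.

We measure a rule by its worst-case bias and root mean square error,

$$\mathcal B(w)=\sup_{\phi,y}\big|\mathrm E(\bar y_w-\bar y\mid\mathbf x)\big|=\sup_\phi\frac1N\sum_{i\in U}\big|\mathrm E(V_i\mid\mathbf x)\big|, \tag{2}$$

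$$\mathcal R(w)=\sup_{\phi,y}\big\{\mathrm E[(\bar y_w-\bar y)^2\mid\mathbf x]\big\}^{1/2}\ \ge\ \mathcal B(w).$$

The suprema are over $\phi\in\Phi$ and $y\in[-1,1]^N$. Expectations refer to the design and the response mechanism.

## 3 ASYMPTOTIC PROPERTIES

We consider an increasing sequence of populations and suppress its index. Theorems 1 and 2 and Corollary 1 hold for almost every covariate sequence and all sufficiently large $N$. Define

$$\gamma=\frac{\alpha(d+2)}{d(\alpha+d)}=\frac2d+\frac{\alpha-2}{\alpha+d},\qquad \kappa=\min\Big\{\frac\alpha d,\ \gamma\Big\}.$$

Thus $\kappa=\alpha/d$ for $\alpha\le2$, and $2/d<\kappa=\gamma<\alpha/d$ for $\alpha>2$.

**Theorem 1.** *Under the assumptions in A.1, there is $c>0$ such that:*

*i) every rule has $\mathcal B(w)\ge cn^{-\alpha/d}$ and $\mathcal R(w)\ge cn^{-1/2}$;*

*ii) every proper rule has $\mathcal B(w)\ge cn^{-\gamma}(\log n)^{-4}$;*

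*iii) if $d=1$, every proper rule has $\mathcal B(w)\ge cn^{-2}(\log n)^{-9}$.*

**Remark 1.** Part (ii) allows arbitrarily large and nonlinear weights. It comes from regions where $q$ has order $n^{-\alpha/(\alpha+d)}$, a scale familiar from the estimation of small densities (Patschkowski and Rohde 2016). There, nonrespondents are so sparse that the bias controls how a rule reacts to a single one. That reaction is a positive linear operator, and the quadratic test function of Korovkin (1960) limits its accuracy.

**Theorem 2.** *Suppose the assumptions in A.1 hold, and let $\epsilon>0$.*

*i) If $\alpha\le\max\{2,d^2/2\}$, there is a proper rule with uniformly bounded factors such that*

$$\mathcal B(w)\le n^{-\kappa+\epsilon},\qquad \mathcal R(w)\le Cn^{-1/2}+n^{-\kappa+\epsilon}. \tag{3}$$

*ii) For every $\alpha$, there is a rule with $1-o(1)\le w_i\le2/\lambda$ that satisfies (3) with $\alpha/d$ in place of $\kappa$.*

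**Remark 2.** Theorems 1(i) and 2(ii) use standard ideas and serve as a benchmark. The difficulty in Theorem 2(i) is that $q$ may be small on thin, curved sets, across which its relative variation is large. We estimate these sets and repeatedly change coordinates to straighten them. This adapts the reparametrization method of Yomdin (1987), reviewed by Binyamini and Novikov (2020), to coordinates that nearly preserve relative volume. Within each coordinate system we make a multiplicative bias correction, in the spirit of Jones et al. (1995). The use of independent subsamples to remove nonlinear bias follows Robins et al. (2017) and Newey and Robins (2018). The rule uses the constants in the assumptions and is not proposed for routine use.

**Corollary 1.** *Under the assumptions in A.1, for all $\alpha>0$ and $d\ge1$,*

$$\inf_{w\text{ proper}}\mathcal R(w)=n^{-\min\{1/2,\kappa\}+o(1)},\qquad \inf_w\mathcal R(w)=n^{-\min\{1/2,\alpha/d\}+o(1)}.$$

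*Proper rules can attain $\mathcal R(w)=O(n^{-1/2})$ if $\alpha>\max\{d/2,\ d^2/(d+4)\}$, and cannot if $\alpha$ is below this threshold. Their minimax bias is $n^{-\kappa+o(1)}$ if $\alpha\le\max\{2,d^2/2\}$, and $n^{-2+o(1)}$ if $d=1$ and $\alpha\ge2$.*

**Remark 3.** For bounded study variables and one covariate, the orders obtained by Da Silva and Opsomer (2008) can thus be improved to an error of $n^{-1/2}$ and a bias of $n^{-2+o(1)}$. No further smoothness improves either exponent. With seven covariates and $\alpha=4$, the best proper rules have error $n^{-36/77+o(1)}$, whereas allowing $\widehat\phi_i\le1+o(1)$ gives $n^{-1/2}$. We do not settle root-$n$ attainability at the threshold itself, or the bias exponent when $d\ge2$ and $\alpha>d^2/2$.

**Remark 4.** It is essential that $\phi$ may approach one. If it is bounded away from one, the factors in Theorem 2(ii) can be truncated at one with negligible effect. For ratio estimators, the bounds for proper rules apply only when the factors remain at least one after normalization.

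The loss does not depend on choosing the $y_i$ adversarially after seeing $\mathbf x$.

**Theorem 3.** *Assume (B1), (B2) and (C1), with $s=U$. Let $y_i=\mu(x_i)+\varepsilon_i$, where $\|\mu\|_\beta\le1/2$ for some $\beta>0$, and the $\varepsilon_i$ are uniform on $\{-1/2,1/2\}$, independently of each other and of everything else. If*

$$\alpha(1+8/d)+2\beta<d, \tag{4}$$

*then every sequence of proper rules satisfies $n\sup_{\phi,\mu}\mathrm E(\bar y_w-\bar y)^2\to\infty$, where the expectation is unconditional.*

**Remark 5.** For $d>8$, the region (4) meets the region $\alpha+\beta>d/2$, where root-$n$ estimators exist for uniform covariates. One example is $(d,\alpha,\beta)=(14,7,1)$. We do not claim that (4) is sharp.

There is also a causal reading. When $s=U$, regard the nonrespondents as treated units and $y_i$ as the untreated outcome. Then $N(\bar y_w-\bar y)=\sum R_i(w_i-1)y_i-\sum Z_iy_i$ is the error in estimating the untreated total of the treated units. Proper rules are exactly those with nonnegative control weights, and $\phi\ge\lambda$ is the usual one-sided overlap condition.

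## A APPENDIX

### A.1 Assumptions

There are positive constants $\lambda_1,\dots,\lambda_4$ such that the design satisfies:

(A1) The sample has fixed size $n$, its distribution does not depend on $\mathbf x$, and $\pi_i\ge\lambda_1$ for all $i$. In particular, $n\asymp N$.

(A2) $|\mathrm{Cov}(I_i,I_j)|\le\lambda_2/N$ for $i\ne j$.

The response mechanism satisfies:

(B1) Given $\mathbf x$, the $R_i$, $i\in U$, are independent Bernoulli variables with means $\phi(x_i)$, independent of $s$.

(B2) $\phi\in\Phi$.

The covariates satisfy:

(C1) $x_1,x_2,\dots$ are independent, with a common density on $[0,1]^d$ taking values in $[\lambda_3,\lambda_4]$.

Below, $c$ and $C$ are positive constants that do not depend on $n$, $\phi$ or $y$, and $n$ is sufficiently large. The *grid of mesh* $b\le1$ partitions $[0,1]^d$ into $\lceil1/b\rceil^d$ congruent cubes.

### A.2 Proof of Theorems in Section 3

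**Proof of Theorem 1:** Partition $[0,1]^d$ into cubic *cells* of side $h=1/\lceil N^{1/(\alpha+d)}\rceil$, and put $M=Nh^d\asymp h^{-\alpha}$. Let $u_i\in[0,1]^d$ be the rescaled position of $x_i$ in its cell. Call $i$ *good* if $u_i\in[1/4,3/4]^d$ and all other units are at distance at least $r=c_0N^{-1/d}$ from $x_i$. By Lemma 2, for small $c_0$ there are at least $cN$ good units, and every cell contains at most $CM$ units. We condition on $\mathbf x$.

(i) Around each good unit place a smooth nonnegative bump of radius $r/2$ and central height $e=cr^\alpha$. Let $q$ be the sum of these bumps, multiplied by independent fair variables $\xi_i\in\{0,1\}$. Then $\phi\in\Phi$ for small $c$. For good $i$, $\mathrm E_\phi V_i=(1-e\xi_i)G_i-1$, where $G_i$ does not depend on $\xi_i$. Since $|G_i-1|+|(1-e)G_i-1|\ge e$, averaging in (2) gives $\mathcal B\ge cr^\alpha$.

Next take the constant $q=\min\{L,1-\lambda\}$ and average over independent signs $y_i$. Since $V_i=-1$ when $R_i=0$, we get $\mathcal R^2\ge N^{-2}\sum\mathrm EV_i^2\ge q/N$.

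(ii) We may assume $\mathcal B\le1$. Let $\omega$ be a smooth function with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Write $\omega_i=\omega(u_i)$. Let $p_0,\dots,p_{d+1}$ be the constant one, the $d$ coordinate functions and $|u|^2$. All are nonnegative on the cube.

Define a prior $\Pi$ as follows. Independently in each cell, draw $l$ uniformly from $\{0,\dots,d+1\}$ and $t$ uniformly from $[0,1]$, and set

$$q=t\,a\,\omega(u)p_l(u),\qquad a=c_1h^\alpha. \tag{5}$$

For small $c_1$, we have $\phi\in\Phi$ and $\sum_ja\omega_jp_l(u_j)\le1/2$ in every cell.

Fix a cell $Q$ and a unit $i$ in it. Let $V_i(A)$ be the mean of $V_i$ under the prior, given that $A$ is the set of units of $Q$ with $R_j=0$. Conditioning further on the parameters $(l,t)$ of $Q$ does not change this mean. Since the rule is proper,

$$V_i(A)\ge0\ \text{ if } i\notin A,\qquad V_i(A)=-1\ \text{ if } i\in A. \tag{6}$$

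Put $F_{il}(t)=\mathrm E(V_i\mid l,t)$ and define the linear functional

$$\Lambda_i(p)=a\sum_{j:\,x_j\in Q}\omega_jp(u_j)V_i(\{j\}).$$

By (2) and (6), $\mathrm E(|V_i(A)|\mid l,t=1)\le N+2$. Lemma 1, with $K$ a large multiple of $\log N$, and Jensen's inequality give

$$\sum_l|\Lambda_i(p_l)|\le C(\log N)^4\Big\{\sum_l\int_0^1|F_{il}|\,dt+N^{-5}\Big\}\le C(\log N)^4\Big\{\int|\mathrm E_\phi V_i|\,d\Pi+N^{-5}\Big\}. \tag{7}$$

For good $i$, take $p(u)=|u-u_i|^2-(r/h)^2$. This is a combination of the $p_l$ with bounded coefficients, and $p(u_j)\ge0$ for $j\ne i$. Hence (6) yields

$$\Lambda_i(p)\ge a(r/h)^2\asymp N^{-\gamma}.$$

Sum (7) over the good units. Since $\gamma<3$, the term $N^{-5}$ is negligible, and (ii) follows from (2).

(iii) Relabel the units so that $x_1<x_2<\cdots$, and let $\zeta=(x_2-x_1)/x_2$. Lemma 2 gives $Nx_2\le(\log N)^2$ and $\zeta\ge(\log N)^{-4}$. For $z\in\{x_2,2x_2,4x_2\}$, take $\phi=1/(1+o)$, where

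$$o(x)=a(x-x_2+z),\qquad a=(\log N)^{-7}.$$

These functions belong to $\Phi$. With $o_j=o(x_j)$ and $F(z)=\mathrm E(V_1\mid R_1=1)$, we have $\mathrm EV_1=\phi_1\{F(z)-o_1\}$.

By properness, $G(z)=F(z)\prod_{j\ge2}(1+o_j)$ is a nonnegative combination of products of $o_2,\dots,o_N$. It is therefore a polynomial in $z$ with nonnegative coefficients. The Cauchy–Schwarz inequality gives $G(2x_2)^2\le G(x_2)G(4x_2)$, and so

$$F(2x_2)^2\le e^{2Nax_2}F(x_2)F(4x_2)\le e^{\zeta/10}F(x_2)F(4x_2).$$

If $|F(z)-o_1|\le ax_2\zeta/20$ held at all three values of $z$, we would obtain

$$(2-1.05\zeta)^2\le e^{\zeta/10}(1-0.95\zeta)(4-0.95\zeta).$$

This is false for $0<\zeta\le1$, because the left side exceeds the product of the last two factors by at least $0.55\zeta$, and that product is at most 4. Thus $\mathcal B\ge\lambda a(x_2-x_1)/(20N)$, and Lemma 2 completes the proof. □

**Proof of Theorem 2:** Fix a large integer $J$, and put

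$$T=n^{\alpha/\{J(\alpha+d)\}},\qquad \sigma_j=T^{-j}\quad(0\le j\le J),\qquad \delta=n^{-\alpha-4}.$$

Choose a fixed integer $D$ with $T^{-D}\le\delta$. Constants may now depend on $J$. We write $X\preceq Y$ if $X\le CT^{c_*}Y$ with $c_*$ depending only on $\alpha$ and $d$. For large $J$, such a factor is at most $n^\epsilon$.

Split $s$, using only the labels, into $2D+6$ groups of nearly equal size. We construct the factors for one *target* group. The other groups are a *pilot*, a *base*, a *correction* group and two batches of $D+1$ groups. Rotating these roles defines all the factors, and the triangle inequality combines the bounds.

*Step 1: charts.* A *chart* is a set $S\subset[0,1]^d$ of positive volume $|S|$, together with a map $u:S\to[0,1]^d$. We write $m=n|S|$ and $u_i=u(x_i)$. The *root* is the cube with the identity map, and has depth zero. Only the root is needed for part (ii) and for $\alpha\le2$.

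Otherwise we form a deterministic collection of charts. Let $\mathcal P$ consist of the polynomials of degree at most $k$ with coefficients in $\delta\mathbb Z\cap[-n,n]$. For each $P\in\mathcal P$, apply Lemma 3 to the identity map on $\{v\in[0,1]^d:P(v)\le0\}$, with a fixed $\epsilon'$ such that $\delta^{-J\epsilon'}\le T$. Fix the resulting pieces $(E_a,u_a,\Psi_a)$.

Consider a chart of depth $j<J$, a cube $Q$ of mesh $T^{-1/\alpha}$ and $P\in\mathcal P$. For $x\in u^{-1}(Q)$, let $v(x)$ be the rescaled position of $u(x)$ in $Q$. The sets $v^{-1}(E_a)$, with the maps $u_a\circ v$, are *children* of depth $j+1$. The rest of $\{P\circ v\le0\}$ is a *discarded set*.

The collection has at most $n^C$ charts. In each of them, $u$ sends the uniform law on $S$ to a density between $2^{-dJ}$ and $2^{dJ}$. Each discarded set has volume $O(\delta)$.

By (A1), (C1), Bernstein's inequality and a union bound, the following holds with probability at least $1-e^{-c\log^2n}$. Every discarded set contains at most $C\log^2n$ sampled units. For every group, every chart and every cube $Q$ in a grid of mesh at least $n^{-2}$,

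$$cm|Q|-\log^2n\ \le\ \#\{i\text{ in the group}:x_i\in u^{-1}(Q)\}\ \le\ Cm|Q|+\log^2n. \tag{8}$$

If this event fails, put $w_i=1$. By Markov's inequality and the Borel–Cantelli lemma, its failure probability given $\mathbf x$ is eventually at most $\delta$, almost surely. This is negligible in (3).

From now on we condition on $(\mathbf x,s)$ in this event. The Horvitz–Thompson estimator is unbiased and has variance $O(1/n)$, by (A1) and (A2). It therefore suffices to bound $\sum z_i(R_iw_i-1)$ over the target group, where $z_i=y_i/\pi_i$ is bounded.

Call a chart of depth $j$ *valid* if some function $g$ on the cube satisfies

$$\|g\|_\alpha\le C_j\sigma_j,\qquad |q-g\circ u|\le C_j\delta\ \text{ on } S. \tag{9}$$

The root is valid with $C_0=L$. The remaining $C_j$ are chosen in Step 4.

*Step 2: estimating $1/\phi_i$.* In the root, use the mesh $b_0=(T^4/n)^{1/d}$. For large $J$, $b_0^\alpha\le T^{-2}$. Let $\widehat g_0,\dots,\widehat g_D$ be the fits of Lemma 4 on the cube containing $x_i$, computed from the first batch. Apply Lemma 5 with $X_r=1-\widehat g_r(x_i)$, $\theta=\phi_i$, $\theta_0=\lambda$ and $\eta=T^{-2}$. Project the result onto $[1-T^{-1/2},2/\lambda]$ and call it $W_i^\circ$.

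The projection acts with probability $O(T^{-p})$ for every $p$, so it changes the mean by $O(\delta)$. Also $\mathrm{Var}(W_i^\circ)\le CT^{-4}$. Different cubes are independent, and each has at most $CT^4$ target units. Hence $Y_i=R_iW_i^\circ$ satisfies

$$|\mathrm EY_i-1|\le Cb_0^\alpha\preceq n^{-\alpha/d},\qquad \mathrm{Var}\Big(\sum z_iY_i\Big)\le Cn \tag{10}$$

for all bounded $z_i$. Taking $w_i=W_i^\circ$ proves (ii).

For (i), we take the proper factors $w_i=1+\widehat q_iW_i^\circ$, where $\widehat q_i\in[0,2]$ uses no responses from the target group or the first batch. Then

$$R_iw_i-1=\widehat q_i(Y_i-1)+(\widehat q_i-q_i)-(Z_i-q_i).$$

The first term is controlled by (10), conditionally on the $\widehat q_i$. The last terms are independent and centered. It remains to arrange that

$$\sum|\mathrm E\widehat q_i-q_i|\preceq n^{1-\kappa},\qquad \mathrm{Var}\Big(\sum z_i\widehat q_i\Big)\le Cn, \tag{11}$$

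conditionally on the pilot responses, outside a pilot event of probability at most $\delta$.

*Step 3: definition of $\widehat q_i$.* In a chart with $m\ge T$, put $\rho=(T/m)^{1/d}$. Lemma 6 supplies convex coefficients $a_{il}$ on the base units. Define

$$B_i=\sum_la_{il}Z_l,\qquad \Delta_i(f)=\sum_la_{il}f(u_l)-f(u_i).$$

In a valid chart, $\mathrm EB_i=q_i+\Delta_i(g)+O(\delta)$. If $\alpha\le2$, take $\widehat q_i=B_i$ in the root. Lemma 6 then gives (11).

Now let $2<\alpha\le d^2/2$, so that $d\ge3$ and $2/d<\gamma\le\min\{1,\alpha/d\}$. Starting at the root, process a chart of depth $j$, with $\sigma=\sigma_j$, as follows.

(a) If $m<T$, set $\widehat q_i=0$ for its target units.

(b) If $m\ge T$, and either $j=J$ or $m\sigma<T^{2d+4}$, set $\widehat q_i=B_i$.

(c) Otherwise, compute the pilot fit $\widehat g$ of Lemma 4 on each cube $Q$ of mesh $T^{-1/\alpha}$. Put $\Gamma_j=C_j'+4$, with $C_j'$ as in that lemma. Express $\widehat g-\Gamma_j\sigma/T$ in the rescaled coordinates of $Q$ and round its coefficients to obtain $P\in\mathcal P$. Units with $P>0$ receive the corrected estimate of Step 5. Units in the discarded set receive zero. The children are processed in turn.

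The processed charts of a given depth are disjoint. Their number at depth $j$ satisfies

$$K_j\le(CT^{d/\alpha}\delta^{-\epsilon'})^j\preceq\sigma_j^{-d/\alpha}. \tag{12}$$

*Step 4: all processed charts are valid.* By Lemma 4, with $p$ large, and a union bound, with probability at least $1-\delta$ every pilot fit in every valid chart of type (c) is uniformly within $\sigma/T$ of its mean. Condition on such pilot responses. In such a chart $|P+\Gamma_j\sigma/T-g|\le(C_j'+2)\sigma/T$ on $Q$, and therefore

$$P>0\ \Rightarrow\ g\ge2\sigma/T,\qquad P\le0\ \Rightarrow\ g\le2\Gamma_j\sigma/T. \tag{13}$$

Let $G$ be $g$ in the rescaled coordinates of $Q$. Taylor's theorem gives $G=G_0+G_1$, where $G_0$ is a polynomial of degree at most $k$ and $\|G_1\|_\alpha\le C\sigma/T$.

For a child, put $g_a=G\circ\Psi_a$. Since $G$ is Lipschitz, Lemma 3 gives the second condition in (9). The range of the child's map is dense in the cube, so (13) and $q\ge0$ give $\sup|g_a|\le C\sigma/T$.

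The map $\Psi_a$ is a bounded polynomial of bounded degree. Its derivatives are therefore bounded, and $\|G_1\circ\Psi_a\|_\alpha\le C\sigma/T$. It follows that $G_0\circ\Psi_a=g_a-G_1\circ\Psi_a$ is a polynomial of bounded degree with supremum norm at most $C\sigma/T$. By equivalence of norms, its Hölder norm has the same order. Thus $\|g_a\|_\alpha\le C\sigma_{j+1}$. This determines $C_{j+1}$ and proves validity by induction.

*Step 5: the corrected estimate.* In a chart of type (c), put $b=\{T^4/(m\sigma)\}^{1/d}$, so that $\rho\le b\le T^{-2}$. Consider a target unit with $P>0$ and let $\theta_i=\mathrm EB_i$. By (9), (13) and $|\Delta_i(g)|\le C\sigma\rho$,

$$\sigma/T\le\theta_i\le C\sigma.$$

On the cube of mesh $b$ containing $u_i$, compute a fit $\widehat g$ from the correction group and fits $\widehat g_0,\dots,\widehat g_D$ from the second batch. By Lemma 4, the variables $X_r=\sum_la_{il}\widehat g_r(u_l)$ satisfy the conditions of Lemma 5 with $\theta=\theta_i$, $\theta_0=\sigma/T$, $\eta=1/T$ and $e=CTb^\alpha$. Let $W_i$ be the resulting estimate of $1/\theta_i$, and set

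$$\widehat q_i=B_i\chi_i,\qquad \chi_i=\text{the projection of }1-\Delta_i(\widehat g)W_i\text{ onto }[0,2].$$

Lemmas 4 and 5 give, for every $p$,

$$\|\theta_i\Delta_i(\widehat g)W_i\|_{L_p}\le C_p\sigma T^{-2}. \tag{14}$$

Thus $\|\Delta_i(\widehat g)W_i\|_{L_p}\le C_p/T$, and the projection changes the mean by $O(\delta)$. The variables $B_i$, $\widehat g$ and $W_i$ are independent. Writing $\bar g=\mathrm E\widehat g$, we obtain

$$\mathrm E\widehat q_i-q_i=\Delta_i(g-\bar g)+O\big(Tb^\alpha|\Delta_i(\bar g)|\big)+O(\delta).$$

Apart from $O(\delta)$, Lemmas 4 and 6 bound this by $C\sigma\rho^2b^{\alpha-2}$ for interior units, and by $C\sigma\rho b^{\alpha-1}$ for the $O(m\rho)$ boundary units. The sum over the corrected units of the chart is therefore at most

$$Cm\sigma\rho^2b^{\alpha-2}\preceq\sigma^{2/d}(m\sigma)^{1-\alpha/d}\le\sigma^{2/d}(m\sigma)^{1-\gamma}. \tag{15}$$

For the variance, Lemma 6 gives $\mathrm{Var}(\sum z_iB_i\chi_i\mid\chi)\le Cm$. The $\chi_i$ in different cubes of mesh $b$ are independent, and each cube has at most $CT^4/\sigma$ target units. By (14),

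$$\mathrm{Var}\Big(\sum z_i\theta_i\chi_i\Big)\le Cm\,(T^4/\sigma)\,\sigma^2T^{-4}\le Cm.$$

*Step 6: summation.* Each chart contributes a variance of at most $Cm$. The contributions at one depth are independent and their sizes $m$ sum to at most $n$. There are only $J+1$ depths, so the variance bound in (11) follows.

For the bias, the $O(\delta)$ terms are negligible in total. Fix a depth $j$. By Lemma 6, a chart of type (b) contributes at most

$$Cm\sigma\rho^2\preceq\sigma^{2/d}(m\sigma)^{1-2/d}. \tag{16}$$

If $j<J$, then $m\sigma<T^{2d+4}$, so (16) is $\preceq\sigma^{2/d}(m\sigma)^{1-\gamma}$, as in (15). By concavity and (12), the sum of these bounds over the charts of depth $j$ is

$$\preceq\ \sigma^{2/d}K_j^{\gamma}(n\sigma)^{1-\gamma}\ \preceq\ n^{1-\gamma}\sigma^{1+2/d-\gamma(1+d/\alpha)}=n^{1-\gamma}.$$

At depth $J$, summing (16) gives

$$\preceq\ \sigma_JK_J^{2/d}n^{1-2/d}\ \preceq\ \sigma_J^{1-2/\alpha}n^{1-2/d}=n^{1-\gamma}.$$

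Finally, each chart assigns zero through (a) or through discarded sets to at most $CT^{1+d/\alpha}$ units, all with $q_i\le C\sigma$. At depth $j$ these contribute

$$\preceq\ \sigma^{1-d/\alpha}\le\max\{1,\ n^{(d-\alpha)/(d+\alpha)}\}\le n^{1-\gamma}.$$

This proves (11) and the theorem. □

**Proof of Corollary 1:** Combine Theorems 1 and 2, letting $\epsilon$ decrease to zero along a sequence. If $\alpha>\alpha_*=\max\{2,d^2/2\}$, apply Theorem 2(i) with smoothness $\alpha_*$ and a larger $L$. Its exponent is 2 for $d=1$ and 1 for $d\ge2$. Finally, $\gamma$ increases with $\alpha$ and equals $1/2$ at $\alpha=d^2/(d+4)$. □

**Proof of Theorem 3:** Suppose the mean square error is uniformly $O(1/n)$ along a subsequence. Taking $\mu=0$ shows that $\sum_i\mathrm E_\phi V_i^2\le Cn$ for every $\phi$.

Use the prior (5) and the notation following it. Let $\Omega$ be the event that all cells contain at most $CM$ units, and write $\mathrm E^*$ for expectation with the factor $1_\Omega$ inserted. Chernoff's bound gives $\Pr(\Omega^c)=o(1/n)$.

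For at least half of the cells, the prior mean of $\sum_{x_i\in Q}V_i^2$ is at most $CM$. Fix such a cell. All sums over units below are restricted to it. On $\Omega$, $\Pr(A=\{j\}\mid\mathbf x)\ge ca\omega_j$. Jensen's inequality and $a\asymp1/M$ then give

$$\mathrm E^*\sum_{i\ne j}\omega_jV_i(\{j\})^2\le CM^2. \tag{17}$$

Define $\Lambda(H)=a\,\mathrm E^*\sum_{i,j}\omega_i\omega_jH(u_i,u_j)V_i(\{j\})$, and take $H(u,u')=|u-u'|^2-\rho^2$. By (6), the diagonal contributes at least $ca\rho^2M$, and only pairs at distance less than $\rho$ contribute negatively. Their expected number is at most $CM^2\rho^d$. By (17) and the Cauchy–Schwarz inequality,

$$\Lambda(H)\ge a\rho^2(cM-CM^2\rho^{d/2})\ge c'a\rho^2M \tag{18}$$

when $\rho$ is a small multiple of $M^{-2/d}$.

Let $G_{l'}=\sum_i\omega_ip_{l'}(u_i)V_i$ and $F_{l'l}(t)=\mathrm E^*(G_{l'}\mid l,t)$. Apply Lemma 1(i) given $\mathbf x$, and average. By (6), the conditional mean of $G_{l'}$ given $\mathbf x$ and $A=\emptyset$ is nonnegative. Hence

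$$|\Lambda(p_{l'}\otimes p_l)|\le|F_{l'l}'(0)|+|F_{l'l}(0)|.$$

Also $|F_{l'l}|\le Cn$ on the unit disc. Since $H$ is a bounded combination of the products $p_{l'}\otimes p_l$, Lemma 1(ii) and (18) yield

$$\sum_{l'}\int|\mathrm E^*_\phi G_{l'}|\,d\Pi\ge ca\rho^2M(\log n)^{-4}.$$

Sum over these cells and choose a $\phi$ for which the sum is at least its prior mean. On each of them set $\mu=ch^\beta\omega\sum_{l'}\mathrm{sign}(\mathrm E^*_\phi G_{l'})p_{l'}$, and set $\mu=0$ elsewhere. For small $c$, $\|\mu\|_\beta\le1/2$. The root mean square error is at least

$$\mathrm E^*(\bar y_w-\bar y)\ge ch^\beta a\rho^2(\log n)^{-4}\asymp n^{-(\alpha+\beta+4\alpha/d)/(\alpha+d)}(\log n)^{-4}.$$

Under (4), this is of larger order than $n^{-1/2}$, a contradiction. □

### A.3 Lemmas

**Lemma 1.** *i) Let $g_j\ge0$ be finitely many numbers with $\sum g_j\le1/2$. Let $A$ contain each $j$ independently with probability $tg_j$, and put $F(t)=\mathrm E_tV(A)$ for a real function $V$. The polynomial $F$ satisfies $|F(t)|\le4\mathrm E_1|V(A)|$ for complex $|t|\le1$, and*

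$$\sum_jg_jV(\{j\})=F'(0)+F(0)\sum_jg_j,\qquad F(0)=V(\emptyset).$$

*ii) If a real polynomial $F$ is bounded by $B$ on the complex unit disc, then for every integer $K\ge1$,*

$$|F(0)|+|F'(0)|\le CK^4\Big(\int_0^1|F|\,dt+B2^{-K}\Big).$$

**Proof of Lemma 1:** (i) We have $F(t)=\sum_AV(A)\prod_{j\in A}tg_j\prod_{j\notin A}(1-tg_j)$. The bound follows from $\prod(1+g_j)/(1-g_j)\le2e^{1/2}<4$. The identity follows by differentiation.

(ii) By Cauchy's estimates, the Taylor polynomial $F_K$ of degree $K$ is within $B2^{-K}$ of $F$ on $[0,1/2]$. On this interval, Markov's polynomial inequality gives $\sup|F_K'|\le4K^2\sup|F_K|$. Consequently $|F_K|$ is at least half its maximum on an interval of length $1/(8K^2)$, and $\sup|F_K|\le16K^2\int_0^{1/2}|F_K|$. Combine these bounds. □

**Lemma 2.** *Assume (C1). Almost surely, for large $N$, every cell in the proof of Theorem 1 has at most $CM$ units, and at least $cN$ units are good if $c_0$ is small. If $d=1$, the two smallest covariates also satisfy $x_{(2)}\le(\log N)^2/N$ and $x_{(2)}-x_{(1)}\ge1/(N\log^2N)$.*

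**Proof of Lemma 2:** Chernoff's bound and the Borel–Cantelli lemma give the statements about the cell counts and $x_{(2)}$.

A unit is good with probability at least $\lambda_32^{-d}(1-Cc_0^d)$. Moving one point changes the number of good units by a bounded amount, because a ball of radius $r$ holds boundedly many $r$-separated points. The bounded differences inequality and the Borel–Cantelli lemma give the lower bound on that number.

When adding $x_j$ changes the first gap, the new gap is $|x_j-\min_{i<j}x_i|$. This is less than $1/(j\log^2j)$ with probability at most $C/(j\log^2j)$, and hence only finitely often. □

The *complexity* of a semialgebraic set is a bound on the number of variables and on the number and degrees of the polynomials describing it. That of a map is the complexity of its graph.

**Lemma 3.** *Let $E\subset[0,1]^d$ and $F:E\to[0,1]^e$ be semialgebraic, and let $\epsilon'>0$ and $0<\delta<1/2$. There are at most $C\delta^{-\epsilon'}$ disjoint Borel sets $E_a\subset E$ of positive volume, covering $E$ up to volume $C\delta$, with Borel maps $u_a:E_a\to[0,1]^d$ and polynomial maps $\Psi_a:[0,1]^d\to[0,1]^e$ of degree at most $C$, such that:*

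*i) $u_a$ sends the uniform law on $E_a$ to a positive density on the cube whose supremum is at most $2^d$ times its infimum;*

*ii) $|F-\Psi_a\circ u_a|\le C\delta$ on $E_a$.*

*The constant $C$ depends only on $\epsilon'$ and the complexities.*

**Proof of Lemma 3:** We use induction on $d$, the case $d=0$ being trivial. Fix an integer $r>2/\epsilon'$.

We use smooth cell decomposition in the following form (van den Dries 1998, Chapters 3 and 7). Up to a null set, $E$ is a disjoint union of semialgebraic bands

$$\{(x',x_d):\ x'\in B,\ f_0(x')<x_d<f_1(x')\},$$

on each of which the components of $F$ are $C^{r+1}$ in $x_d$, with derivatives of orders $1,\dots,r+1$ of constant sign. The number and complexity of the bands are bounded in terms of $r$ and the given complexities. This uniformity follows by treating the defining coefficients as additional first coordinates.

On one band, put $G(x',t)=F(x',f_0+t(f_1-f_0))$ and $\tau(t)=\min\{t,1-t\}$. Componentwise,

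$$|\partial_t^lG(x',t)|\le C\tau(t)^{-l},\qquad 0\le l\le r. \tag{19}$$

Indeed, for $l\ge1$ the function $|\partial_t^lG|$ is monotone. It is thus at least its value at $t$ throughout an interval of length $\tau(t)/2$ on one side of $t$. Integrating over that interval deduces (19) from the case $l-1$.

Partition $(\delta,1-\delta)$ into $O(\delta^{-1/r}\log(1/\delta))$ intervals $I$ with $|I|\le\delta^{1/r}\inf_I\tau$. If $t_0$ is the left endpoint of $I$, Taylor's theorem and (19) give

$$G(x',t_0+|I|v)=\sum_{l<r}c_l(x')v^l+O(\delta),\qquad 0\le v\le1. \tag{20}$$

The coefficients $c_l$ are bounded and semialgebraic, of bounded complexity.

Discard the part of $B$ where $f_1-f_0\le\delta$. Split the rest into $O(\log(1/\delta))$ semialgebraic sets, on each of which $f_1-f_0$ lies in one dyadic interval. On each set, apply the induction hypothesis with $\epsilon'/2$ to the vector of coefficients $c_l$, affinely rescaled into a unit cube.

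For each resulting piece $(B',u')$, take the part of the band with $x'\in B'$ and $t\in I$, with the map $(u'(x'),v)$. Under the uniform law on this set, $v$ is uniform and independent of $x'$, while the density of $x'$ varies by a factor of at most two. This proves (i). Substituting the polynomial approximations of the $c_l$ in (20) proves (ii).

The number of pieces is $O(\delta^{-1/r-\epsilon'/2}\log^2(1/\delta))=O(\delta^{-\epsilon'})$. The omitted volume is $O(\delta)$, because both the lengths $|I|$ and the dyadic widths have bounded sums.

Finally, $u_a$ has dense range, so $\Psi_a$ maps the whole cube to within $C\delta$ of $[0,1]^e$. Contracting its values toward the center of $[0,1]^e$ by the factor $(1+2C\delta)^{-1}$ gives the required range and preserves (ii). □

**Lemma 4.** *Assume (8), and consider a valid chart of depth $j$ with $\sigma=\sigma_j$. Let $Q$ be a cube of mesh $b$, where $mb^d\sigma\ge T^4$. Let $\widehat g$ be the least squares polynomial of degree $k$ fitted to the pairs $(u_l,Z_l)$ of one group in $Q$, and put $\bar g=\mathrm E\widehat g$. Let $Q^*$ be the points of the unit cube within supremum distance $2b$ of $Q$. Then, for $0\le r\le k$ and every $p\ge1$,*

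$$\sup_{Q^*}|\nabla^r(\bar g-g)|\le C_j'\sigma b^{\alpha-r},\qquad \Big\|\sup_{Q^*}|\widehat g-\bar g|\Big\|_{L_p}\le C_p\sigma T^{-2}.$$

**Proof of Lemma 4:** Rescale $Q$ to the unit cube and divide it into a large, fixed number of congruent subcubes. A polynomial of degree at most $k$ with supremum norm one has absolute value at least $1/2$ on one of them. By (8), the Gram matrix therefore has smallest eigenvalue at least $cmb^d$. Each coefficient of the fit is thus a combination of $O(mb^d)$ responses, with multipliers of order $(mb^d)^{-1}$.

The fit reproduces the Taylor polynomial of $g$, from which the $q_l$ differ by at most $C(\sigma b^\alpha+\delta)\le C\sigma b^\alpha$. This and Taylor's theorem give the first bound. Since $q_l\le C\sigma$ and $mb^d\sigma\ge1$, Rosenthal's inequality bounds the $L_p$ norm of each centered coefficient by $C_p\sigma(mb^d\sigma)^{-1/2}$. This gives the second. □

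**Lemma 5.** *Let $0<\theta_0\le\theta\le CT\theta_0$, $\eta\le1/T$ and $e\le1$. Suppose $X_0,\dots,X_D$ are independent, with $|\mathrm EX_r/\theta-1|\le e$ and $\|X_r/\theta-1\|_{L_p}\le C_p\eta$ for every $p$. Put $\widetilde X=\max\{X_0,\theta_0\}$ and*

$$W=\frac1{\widetilde X}\sum_{r=0}^D\prod_{l=1}^r\Big(1-\frac{X_l}{\widetilde X}\Big).$$

*Then $\|\theta W-1\|_{L_p}=O(\eta)$ for every $p$, and $|\theta\mathrm EW-1|\le C(e+\delta)$.*

**Proof of Lemma 5:** Let $\xi=\theta/\widetilde X$. Then

$$|\xi-1|\le2|X_0/\theta-1|+CT\,1\{|X_0/\theta-1|>1/2\}.$$

The last term has $L_p$ norm $O(T\eta^2)=O(\eta)$. So $\xi-1$ and all the factors $1-X_l/\widetilde X$ are $O(\eta)$ in every $L_p$, and Hölder's inequality gives the first claim.

By independence, $\mathrm E(\theta W\mid X_0)$ differs from $\xi\sum_{r=0}^D(1-\xi)^r=1-(1-\xi)^{D+1}$ by at most $Ce(1+\xi)^{D+1}$. Taking expectations and using $\eta^D\le\delta$ gives the second claim. □

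**Lemma 6.** *Assume (8), and consider a chart with $m\ge T$ and $\rho=(T/m)^{1/d}$. There are coefficients $a_{il}\ge0$, indexed by its target units $i$ and base units $l$ and determined by their covariates, such that:*

*i) the row sums are one, the column sums are bounded, and $a_{il}=0$ unless $|u_l-u_i|_\infty\le2\rho$;*

*ii) $\sum_la_{il}u_l=u_i$, except for at most $Cm\rho$ "boundary" units.*

*Consequently $\mathrm{Var}(\sum z_iB_i)\le Cm$ for bounded $z_i$. Moreover, $|\Delta_i(f)|\le C\rho\sup|\nabla f|$ for all units, and $|\Delta_i(f)|\le C\rho^2\sup|\nabla^2f|$ for the remaining "interior" units, with suprema over $|u-u_i|_\infty\le2\rho$. For every $\alpha>0$,*

$$\sum_i|\Delta_i(f)|\le Cm\rho^{\min\{\alpha,2\}}\|f\|_\alpha.$$

**Proof of Lemma 6:** Each cube of mesh $\rho$ has between $cT$ and $CT$ units of every group. Call $i$ a boundary unit if its cube touches the boundary of $[0,1]^d$. There are at most $Cm\rho$ such units. For them, give equal coefficients to the base units of the same cube.

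For any other $i$, consider the $2^d$ cubes that meet its cube only at a corner. The centroids of their base units lie one in each closed orthant centered at $u_i$. No hyperplane strictly separates $u_i$ from these centroids, so $u_i$ is a convex combination of them. Divide each coefficient equally among the base units of its cube.

Each base unit is used by at most $CT$ targets, with coefficients at most $C/T$. This proves (i) and (ii). Bounded column sums and independence of the $Z_l$ give the variance bound. The bounds on $\Delta_i$ follow from Taylor's theorem, whose linear term vanishes for interior units. □
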